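# A Threshold for Assigning Random Central Patterns under Node-Wise Monotone Barrier Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many central patterns the node-wise monotone barrier coupling law can hold without creating unwanted ones. The targets are $p$ independent uniformly random formations of $N$ agents with prescribed distinct frequencies, to be realized exactly. The graph, integer weights, phase biases, and coupling functions are all free. As $p\to\infty$, the threshold for assigning the targets with no alternative pattern is, within a factor $o(p)$,
$$N_*=\Big(\frac{p-1}{\lambda}\Big)^{p-1},\qquad \lambda=\frac{17}{(16!)^{1/17}}=2.7982\ldots.$$
The capacity is therefore asymptotic to $\log N/\log\log N$. Near the threshold, with high probability, every successful network is driven by a strongly connected core of exactly 17 agents. For $N=(p!)^{\beta+o(1)}$ with $0\le\beta<1$, at least $(p!)^{1-\beta-o(1)}$ alternative patterns are unavoidable with high probability, and this exponent is attained when $\beta\ge1/2$.

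## 1. Introduction

A network on the circle usually has several steady-state behaviors. Lee, Mostajeran, and Van Goffrier [1] turned this into a design tool. Their node-wise monotone barrier coupling law divides the torus into finitely many invariant regions, each with one phase-locked motion, called a central pattern. A kick across a barrier switches the pattern. The law succeeds an edge-wise design for a single target formation [2].

For fixed weights, [1, Theorem 6] characterizes the families of patterns that can be assigned simultaneously. Its authors suggest that other families might be accommodated by changing the integer weights, and warn that this creates alternative patterns [1, Section 6.4]. Each alternative is an unwanted attractor into which a kick may send the network. To our knowledge, neither the attainable number of targets nor the unavoidable number of alternatives has been determined.

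Capacity has been studied for other oscillator models. Nishikawa, Lai, and Hoppensteadt [3] considered error-free retrieval of binary patterns. Ogranovich et al. [4] constructed Kuramoto networks with exponentially many stable configurations, which are dictated by the graph and matched to data by an encoding. Guo and Pasqualetti [5] studied random patterns in a sequential oscillator memory. These results do not apply to the law of [1].

We treat random targets, with frequencies fixed in advance and no auxiliary agents, and optimize over the entire design. We obtain:

1. The threshold for assignment without alternatives, together with the size of the core near that threshold;
2. A lower bound on the number of alternatives below the threshold, with a construction matching its exponent when $N\ge\sqrt{(p-1)!}$.

For smaller $N$, our bounds on the number of alternatives do not match.

The lower bounds have to cover all directed graphs with arbitrarily large weights. For this purpose, we prove that at most $s^{2s-4}$ strongly connected weighted graphs on $s$ labeled nodes share a Laplacian lattice. The closest earlier result is due to Manjunath [6], who bounded the corresponding number of undirected graphs by a number of Delaunay triangulations and proved uniqueness when all pairs of nodes are adjacent.

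Section 2 explains the mechanism behind the constructions, and Section 3 collects the graph theory. Section 4 states the main theorems. The lower bounds are proved in Section 5 and the constructions in Section 6. Section 7 concludes, and the appendices prove two lemmas.

*Notation:* Phases are measured in turns, so the circle is $\mathbb T=\mathbb R/\mathbb Z$. The fractional part $\{x\}\in[0,1)$ and inequalities are applied to vectors componentwise. The indicator vector of a set $T$ is $1_T$, and $\mathbf 1$ is the all-ones vector. Throughout,
$$n:=p-1,\qquad K:=n!.$$
Limits are taken as $p\to\infty$ with $N=N(p)$, and "with high probability" (w.h.p.) means with probability tending to one.

## 2. Motivation of the Feedback Edges

An increasing coupling function forces the inputs of an agent in the $p$ target formations to lie around the circle in the order of the target frequencies. For fixed weights, this has probability $1/K$. The order can be repaired by enlarging a weight. However, if an agent is attached by a single edge, then the weight of that edge multiplies the number of patterns. This suggests a cost exponential in $N$.

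Feedback avoids that cost. Let agent 1 listen to the rest of the network with weight $1$ and to agent 2 with weight $b$, and let agent 2 listen only to agent 1, with weight $d$. As we will see, these two agents multiply the number of patterns by
$$\det\begin{bmatrix}1+b&-b\\-d&d\end{bmatrix}=d.$$
The weight $b$ is thus free of charge. Along a chain, such weights repair every agent except the last. What remains is to find that last agent and a strongly connected core that generates the frequencies.

## 3. Graph Theoretical Preliminaries

A graph on $\{1,\dots,N\}$ is a family of nonnegative integer weights $\alpha_{ij}$, $i\ne j$. Agent $i$ *listens to* $j$ if $\alpha_{ij}>0$. The Laplacian is defined by $(Lx)_i=\sum_j\alpha_{ij}(x_i-x_j)$.

In a *spanning tree* rooted at $r$, each $i\neq r$ chooses one agent to which it listens, and the choices form no cycle. The weight of the tree is the product of the chosen weights. Let $\kappa_r$ be the total weight of the trees rooted at $r$. If a spanning tree exists, define
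$$\tau=\sum_r\kappa_r,\qquad g=\gcd_r\kappa_r,\qquad \zeta=\kappa/g,\qquad Z=\sum_r\zeta_r=\tau/g.$$
For strongly connected graphs, $g$ is known as the Pham index [7].

The roots form the unique independent strongly connected component $\mathcal S$, which we call the *core*. Its members listen only to each other. The other agents are *followers*. Followers multiply all the $\kappa_r$ by one positive integer. Hence the core has the same $Z$ and the same nonzero entries of $\zeta$ as the whole graph, and $\tau(\mathcal S)$ divides $\tau$.

The matrix-tree theorem states that $\operatorname{adj}L=\mathbf 1\kappa^T$. Thus $\zeta^TL=0$, and $g$ is the greatest common divisor of the minors of order $N-1$. The Smith normal form then gives:

- **(P1)** The lattice $L\mathbb Z^N$ has index $g$ in $\{z\in\mathbb Z^N:\zeta\cdot z=0\}$.
- **(P2)** $L$ induces a $g$-to-one homomorphism from $\mathbb T^N/\mathbb T\mathbf 1$ onto $\{y\in\mathbb T^N:\zeta\cdot y=0\}$.

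We also use the standard fact that every proper principal submatrix of a strongly connected Laplacian is nonsingular. The next lemma is proved in Appendix A.

**Lemma 1.** *Let $L,L'$ be Laplacians on the same $s\ge2$ nodes with $L\mathbb Z^s=L'\mathbb Z^s$. If the edges having positive weight in both form a strongly connected spanning graph, then $L=L'$.*

**Corollary 1.** *Let $s\ge2$ and $G,D\ge1$.*

1. *At most $s^{2s-4}$ strongly connected graphs on $s$ labeled nodes have a given lattice $L\mathbb Z^s$.*
2. *At most $3s^{2s-4}G^{s-1}$ of them have a given $\zeta$ and satisfy $g\le G$.*
3. *At most $(e^2N)^sD^{s-1}$ strongly connected graphs on $s$-element subsets of $\{1,\dots,N\}$ have a given $Z$ and satisfy $\tau\le D$.*

**Proof.** In each graph, select one spanning tree directed toward node 1 and one directed away from it. Their union is strongly connected, so by Lemma 1 the two unweighted trees and the lattice determine the graph. Cayley's formula gives the first claim.

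By the Hermite normal form, the number of sublattices of $\mathbb Z^r$ of index at most $G$ is
$$\sum_{d_1\cdots d_r\le G}\ \prod_{i=1}^r d_i^{\,i-1}\le G^r\prod_{j=2}^r\sum_{d\ge1}d^{-j}\le3G^r,$$
where we first summed over $d_r$. Taking $r=s-1$ and using (P1) gives the second claim.

There are $\binom{Z-1}{s-1}\le Z^{s-1}/(s-1)!$ positive integer vectors with sum $Z$. With $G=D/Z$, the number in the third claim is therefore at most
$$\frac{N^s}{s!}\cdot\frac{3s^{2s-4}D^{s-1}}{(s-1)!}\le(e^2N)^sD^{s-1}.\qquad\square$$

## 4. Capacity of the Node-Wise Monotone Barrier Coupling Law

The law of [1] is
$$\dot\theta_i=\omega_i+f_i\big(-(L\theta)_i+\phi_i\big),\qquad i=1,\dots,N,\tag{1}$$
with intrinsic frequencies $\omega_i\in\mathbb R$ and phase biases $\phi_i\in\mathbb T$.

**Assumption 1.** The weights are nonnegative integers, and the graph has a spanning tree.

**Assumption 2.** Each $f_i$ is the $1$-periodic extension of a differentiable increasing bijection from $(-\frac12,\frac12)$ to $\mathbb R$.

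A *central pattern* is a pair $(\bar\omega,\theta)$, with $\theta\in\mathbb T^N$ taken modulo common rotation, at which all the right-hand sides of (1) equal $\bar\omega$. Under these assumptions, every trajectory starting off the barriers converges to a central pattern [1, Theorem 3].

**Assumption 3.** The targets are $(\bar\omega^k,\theta^k)$, $k=1,\dots,p$, with $p\ge2$. The frequencies $\bar\omega^1<\dots<\bar\omega^p$ are fixed in advance. The formations $\theta^k$ are independent and uniform on $\mathbb T^N$.

A network *assigns* the targets if each of them is a central pattern. Let $M$ be the least number of central patterns of a network that assigns the targets, with $M=\infty$ if there is none. The $\omega_i$ are arbitrary, and the weights, biases, and coupling functions may depend on the targets. Thus $M-p$ is the unavoidable number of alternatives. If $M=p$, some network converges to a target from almost every initial state.

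Put
$$\lambda_s=\frac{s}{((s-1)!)^{1/s}},\qquad\lambda=\lambda_{17},\qquad N_*=(n/\lambda)^n.$$

**Theorem 1.** *Under Assumptions 1–3:*

1. *For all $p$ and $N$, if $x:=e^2(p+1)N/N_*\le\frac12$, then $\mathbb P(M=p)\le4x^2/(p+1)$.*
2. *If $N=o(p^{-8/17}N_*)$, then $M>p$ w.h.p.*
3. *If $N/(p^{8/17}N_*)\to\infty$, then w.h.p. $M=p$, and this is attained with $2N-3$ directed edges.*
4. *If $N\le p^CN_*$ for a fixed $C$, then w.h.p. every network that assigns the targets without alternatives has a core of exactly 17 agents.*

The window between parts 2 and 3 has multiplicative width $p^{16/17}$. Adding one target multiplies $N_*$ by a factor of order $p$, so the window is narrower than the effect of a single target. Since $\log N_*\sim p\log p$, the transition occurs at $p\sim\log N/\log\log N$.

**Theorem 2.** *Under Assumptions 1–3, let $N\ge4$ and $\varepsilon=\min\{p,\,60N^{2/p}/p\}$. Then w.h.p.*
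$$\frac{e^{-\varepsilon}}{2p^2}\,\frac KN\ \le\ M\ \le\ p^{121}\max\Big\{1,\frac KN\Big\}\max\Big\{1,\frac K{N^2}\Big\}.$$
*In particular, if $N=K^{\beta+o(1)}$ with $0\le\beta\le1$, then $M\ge K^{1-\beta-o(1)}$ w.h.p. If also $\beta\ge\frac12$, then $M=K^{1-\beta+o(1)}$ w.h.p.*

**Example 1.** For $p=16$, we have $N_*\approx8.7\times10^{10}$. With a million agents, the probability that any design assigns sixteen random targets without alternatives is below $10^{-6}$.

Before proving the theorems, we recast the analysis of [1, Theorems 2, 4, and 6] in a convenient form. Define
$$\delta^k=\theta^{k+1}-\theta^k,\qquad y^k=\{-L\delta^k\},\qquad k=1,\dots,n.$$
The $\delta^k$ are independent and uniform on $\mathbb T^N$. Call agent $i$ *admissible* if
$$y_i^k>0\ \text{ for all }k,\qquad \sum_{k=1}^ny_i^k<1.\tag{2}$$
This condition involves only row $i$ of $L$. For a fixed nonzero row, it has probability $1/K$. A graph is admissible if all its agents are.

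**Lemma 2.** *Under Assumptions 1–3:*

1. *The central patterns have $Z$ or $Z-1$ distinct frequencies, each shared by exactly $g$ patterns.*
2. *Biases and coupling functions assigning the targets exist if and only if the graph is admissible. In that case, $Z\ge p$ and $|\mathcal S|\ge2$.*
3. *If the targets are assigned without alternatives, then $g=1$, $Z\in\{p,p+1\}$, and $\zeta\cdot y^k=1$ in $\mathbb R$ for every $k$.*

**Proof.** Let
$$F(\bar\omega)=\sum_i\zeta_i\big(f_i^{-1}(\bar\omega-\omega_i)-\phi_i\big),$$
using real representatives of the biases. By (P2), there are $g$ patterns of frequency $\bar\omega$ if $F(\bar\omega)\in\mathbb Z$, and none otherwise. The function $F$ is an increasing bijection onto an open interval of length $Z$. This proves part 1.

Put $t_i^k=f_i^{-1}(\bar\omega^k-\omega_i)$. The targets are assigned exactly when $t_i^k=-(L\theta^k)_i+\phi_i$ modulo 1 for all $i,k$. Since $-\frac12<t_i^1<\dots<t_i^p<\frac12$, this gives $y_i^k=t_i^{k+1}-t_i^k$, and hence (2). Conversely, under (2), choose points $t_i^k\in(-\frac12,\frac12)$ with these increments. Choose $\phi_i$ to match $k=1$, and interpolate $f_i$ through the points $(t_i^k,\bar\omega^k-\omega_i)$. Part 1 now gives $Z\ge p$. Every admissible agent listens to someone, so $|\mathcal S|\ge2$.

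If there are no alternatives, part 1 gives the claims about $g$ and $Z$. Moreover, the $F(\bar\omega^k)$ are consecutive integers, so $\zeta\cdot y^k=F(\bar\omega^{k+1})-F(\bar\omega^k)=1$. $\square$

## 5. Analysis of Alternative Central Patterns

Fix a strongly connected graph on $s\ge2$ of the agents. For $m>0$, let $\sigma_m$ be the measure $dy_1\cdots dy_{s-1}/\zeta_s$ on the slice $\{y\ge0:\zeta\cdot y=m\}$, so that $dy=\sigma_m(dy)\,dm$.

By (P2), the vectors $y^k$ of this graph are independent and Haar distributed on the subgroup $\zeta\cdot y\in\mathbb Z$. Their first $s-1$ coordinates are independent and uniform, and the last is uniform among the $\zeta_s$ solutions. Therefore,
$$\text{the law of }y^k\text{ is }\sum_{m=1}^\infty\sigma_m\text{ restricted to }[0,1)^s.\tag{3}$$

### 5.1. Networks without Alternative Patterns

Let $P(\zeta)$ be the probability that the graph is admissible and that $\zeta\cdot y^k=1$ for all $k$. Let $u^1,\dots,u^n$ be independent and uniform on the simplex $\Delta=\{u\in\mathbb R^s:u\ge0,\ \sum_iu_i=1\}$. Denote by $A_\zeta$ the event
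$$\sum_{k=1}^n\frac{u^k}{\zeta\cdot u^k}<\mathbf 1.$$
The following estimate is in the spirit of the scaling bounds for transportation polytopes in [8].

**Lemma 3.** *We have $P(\zeta)\le(\lambda_s/n)^{sn}\,\mathbb P(A_\zeta)$. Moreover, $\rho:=\sup_{s\ne17}\lambda_s/\lambda<1$.*

**Proof.** Write $y=mu/(\zeta\cdot u)$ with $u\in\Delta$. Then $dy=m^{s-1}(\zeta\cdot u)^{-s}\,dm\,du$, where $du=du_1\cdots du_{s-1}$ has total mass $1/(s-1)!$. Thus $\sigma_1$ becomes $(\zeta\cdot u)^{-s}du$, and (3) gives
$$P(\zeta)=((s-1)!)^{-n}\ \mathbb E\Big[1_{A_\zeta}\prod_k(\zeta\cdot u^k)^{-s}\Big].$$
On $A_\zeta$, summing the coordinates gives $\sum_k(\zeta\cdot u^k)^{-1}<s$. By the arithmetic–geometric mean inequality, the product is at most $(s/n)^{sn}$. This proves the first claim.

Put $\gamma_s=s\log\lambda_s$. The differences $\gamma_{s+1}-\gamma_s=(s+1)\log(1+1/s)$ strictly decrease. Hence $s\gamma_{s+1}-(s+1)\gamma_s$ strictly decreases. This quantity has the sign of $\lambda_{s+1}-\lambda_s$, so $(\lambda_s)$ is unimodal. Direct evaluation gives
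$$\log\lambda_{16}=1.028884\ldots,\quad\log\lambda_{17}=1.028986\ldots,\quad\log\lambda_{18}=1.028978\ldots,$$
which proves the second claim. $\square$

**Proof of Theorem 1, parts 1, 2, and 4.** By Lemma 2, a network without alternatives has a core with $s\ge2$ and $\tau=Z\in\{p,p+1\}$, for which the event defining $P(\zeta)$ occurs. By Corollary 1 and Lemma 3, the expected number of such cores of size $s$ is at most
$$2(e^2N)^s(p+1)^{s-1}(\lambda_s/n)^{sn}=\frac2{p+1}\,x^s\,(\lambda_s/\lambda)^{sn}.$$
Summing over $s\ge2$ proves part 1. If $N\le p^CN_*$, the terms with $s\ne17$ sum to at most $\sum_{s\ge2}(x\rho^n)^s=o(1)$. This proves part 4.

For part 2, it remains to treat $s=17$. We claim that
$$\sum_\zeta\mathbb P(A_\zeta)=O(n^8),\tag{4}$$
where $\zeta$ runs over the positive vectors in $\mathbb Z^{17}$ with sum $n+1$ or $n+2$.

Suppose that $A_\zeta$ and $A_{\zeta'}$ both occur, and put $a_k=\zeta\cdot u^k$ and $a_k'=\zeta'\cdot u^k$. Taking inner products of the defining inequalities with $\zeta'$ and $\zeta$, respectively, gives $\sum_ka_k'/a_k<n+2$ and $\sum_ka_k/a_k'<n+2$. Adding these,
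$$\sum_k\frac{(a_k-a_k')^2}{a_ka_k'}<4.$$
Since $a_k,a_k'\le n+2$, we get
$$\sum_k\big((\zeta-\zeta')\cdot u^k\big)^2<4(n+2)^2.$$

The matrix $\mathbb E[u^1(u^1)^T]$ is positive definite. By Hoeffding's inequality, applied entrywise, there is $c>0$ such that $\sum_ku^k(u^k)^T\succeq cnI$ outside an event of probability $O(e^{-cn})$. Outside that event, the vectors $\zeta$ for which $A_\zeta$ occurs lie in a ball of radius $O(\sqrt n)$. They also lie in two hyperplanes of dimension 16, so there are $O(n^8)$ of them. The exceptional event contributes $O(p^{17}e^{-cn})$ to the sum. This proves (4).

By Corollary 1, each $\zeta$ belongs to $O(1)$ graphs with $g=1$ on a given set of 17 agents. The expected number of successful cores of size 17 is thus $O\big((N/N_*)^{17}n^8\big)=o(1)$. $\square$

### 5.2. The Unavoidable Number of Alternative Patterns

**Proof of the lower bound in Theorem 2.** By Lemma 2, a network assigning the targets has an admissible core with $Z\ge p$, and has at least $g(Z-1)\ge\tau(\mathcal S)/2$ patterns. Set
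$$D=p^{-2}e^{-\varepsilon}K/N.$$
It suffices to show that w.h.p. no admissible core has $Z\ge p$ and $\tau\le D$. We may assume $D\ge1$.

Fix a core of size $s$. Let $\psi$ be the density of $\sum_i\zeta_i\eta_i/p$, where the $\eta_i$ are independent standard exponential variables. Then
$$\psi(m)=p^s\int e^{-p\sum_iy_i}\,\sigma_m(dy).$$
This density is log-concave, with variance $\sum_i\zeta_i^2/p^2\ge Z^2/(sp^2)$. A log-concave density on the line is bounded by the reciprocal of its standard deviation [9]. Since $\psi$ is also unimodal,
$$\sum_{m=1}^\infty\psi(m)\le1+\max\psi\le1+\frac{p\sqrt s}Z.$$

Admissibility implies $\sum_{i,k}y_i^k<s$. With $Q=p^ne^{-p}$, Markov's inequality and (3) bound its probability by
$$e^{ps}\Big(\mathbb E\,e^{-p\sum_iy_i^1}\Big)^n\le Q^{-s}\Big(1+\frac{p\sqrt s}Z\Big)^p.$$
By Corollary 1, the expected number of cores in question is at most
$$\sum_{s\ge2}\Big(\frac{e^2ND}Q\Big)^s\cdot\frac1D\sum_{p\le Z\le D}\Big(1+\frac{p\sqrt s}Z\Big)^p.\tag{5}$$

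Put $w=pD^{-2/p}$. Splitting the inner sum at $Z=p^2$ and using $z\le e^{z/e}$, we obtain, for $p\ge3$,
$$\frac1D\sum_{p\le Z\le D}\Big(1+\frac{p\sqrt s}Z\Big)^p\le e^{\sqrt s}+p^2\big(4sD^{-2/p}\big)^{p/2}\le e^s+p^2e^{sw}\le(2pe^w)^s.$$

We have $w\le p$ because $D\ge1$. Also, $D\ge p^{-2}e^{-p}K/N$ and $K^{1/p}\sim p/e$ give $w\le(e^4+o(1))N^{2/p}/p$. As $e^4<60$, it follows that $w\le\varepsilon$ for large $p$. Hence (5) is at most
$$\sum_{s\ge2}\Big(\frac{2e^2K}{pQ}\Big)^s,$$
which tends to zero because $K/Q\sim\sqrt{2\pi p}$. $\square$

## 6. Design of Multiple Central Patterns

### 6.1. Design Guideline for the Followers

Call an ordered pair $(j,\ell)$ of distinct agents *terminal of weight $d$* if $\ell$ is admissible when it listens only to $j$, with weight $d$. The density of integer multiples was used in [1, Proposition 1] to meet a sign condition. Here we apply it to feedback edges.

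**Lemma 4.** *The following holds almost surely. Given any admissible strongly connected graph on a set $\mathcal S$ and any terminal pair of weight $d$ outside $\mathcal S$, there is an admissible graph on all $N$ agents with that core and with $\tau=d\,\tau(\mathcal S)$. It has $2(N-|\mathcal S|)-1$ additional edges.*

**Proof.** List the followers as $v_1,\dots,v_h$, ending with the terminal pair $(v_{h-1},v_h)$, and pick $v_0\in\mathcal S$. Let $v_h$ listen to $v_{h-1}$ with weight $d$. For $1\le i<h$, let $v_i$ listen to $v_{i-1}$ with weight 1 and to $v_{i+1}$ with weight $b_i\ge1$. Then
$$y_{v_i}^k=\big\{\delta_{v_{i-1}}^k-\delta_{v_i}^k+b_i(\delta_{v_{i+1}}^k-\delta_{v_i}^k)\big\}.$$

Almost surely, for every pair $j\ne\ell$, the $n$ numbers $\delta_j^k-\delta_\ell^k$ and the number 1 are rationally independent. By Kronecker's theorem, the vectors $(y_{v_i}^k)_k$ are then dense in $\mathbb T^n$ as $b_i$ varies. Condition (2) defines a nonempty open set, so some $b_i$ makes $v_i$ admissible.

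In a spanning tree, $v_h$ must choose $v_{h-1}$. To avoid a cycle, $v_{h-1}$ must choose $v_{h-2}$, and so on. The followers therefore contribute exactly the factor $d$. $\square$

### 6.2. Design Guideline for Eliminating the Alternative Patterns

We need a core on 17 agents with $\tau=Z=p$ and nearly constant $\zeta$. For large $p$, choose $r,q,q'$ as follows.

- If $17\nmid p$, write $p=17q+r$ with $1\le r\le16$, and set $q'=q+1$.
- If $17\mid p$, choose $r\in\{1,2\}$ such that $q=p/17-r$ is not divisible by 17, and set $q'=q+17$.

In both cases, $\gcd(q,q')=1$ and $(17-r)q+rq'=p$.

Take two hubs. The first listens to the second with weight $q'$, and the second listens to the first with weight $q$. Attach $16-r$ leaves to the first hub and $r-1$ leaves to the second, with unit weights in both directions. Each root has exactly one spanning tree. Its weight is $q$ for a root on the side of the first hub, and $q'$ otherwise. This *double star* therefore has
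$$\tau=Z=p,\qquad\zeta_i=p/17+O(1).$$
We find an admissible copy by the second-moment method familiar from small subgraphs of random graphs [10].

**Proof of Theorem 1, part 3.** The substitution $u_i=\zeta_iy_i$ turns $\sigma_1$ into $du/\prod_i\zeta_i$ on $\Delta$. Thus
$$P(\zeta)=\Big(16!\prod_i\zeta_i\Big)^{-n}\ \mathbb P\Big(\sum_ku^k<\zeta\Big).$$
The coordinates of $\zeta-\sum_ku^k$ sum to one. Up to a null set, the last event therefore says that $\sum_ku^k\in\zeta-\Delta$. In the first 16 coordinates, this is a set of fixed volume at bounded distance from the mean.

For independent identically distributed vectors with bounded density and finite nonsingular covariance, the density of the standardized sum converges uniformly to the Gaussian density [11, Theorem 19.1]. So the event has probability at least $cn^{-8}$ for some $c>0$. Since $16!\prod_i\zeta_i\le(p/\lambda)^{17}$ and $(p/n)^n\le e$, we obtain
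$$P(\zeta)\ge c'n^{-8}N_*^{-17}\tag{6}$$
for some $c'>0$.

Choose disjoint sets $V_1,\dots,V_{19}$ of $N_0=\min\{\lfloor N/19\rfloor,K\}$ agents each. We have $K\ge(\lambda/e)^nN_*$ and $\lambda>e$, so $N_0/(p^{8/17}N_*)\to\infty$. Place the double star on each tuple in $V_1\times\dots\times V_{17}$, and let $X$ count the tuples for which the event defining $P(\zeta)$ occurs. By (6), $\mathbb EX=N_0^{17}P(\zeta)\to\infty$.

Disjoint tuples give independent events. Suppose that a second tuple differs from a given one exactly in a proper subset $J$ of the 17 positions, and condition on the phases of the given tuple. The principal submatrix $L_{JJ}$ is nonsingular, so it induces a surjective endomorphism of $\mathbb T^J$. The variables $y_i^k$, $i\in J$, of the second tuple are therefore conditionally independent and uniform. That tuple is admissible with conditional probability at most $K^{-|J|}$. Consequently,
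$$\operatorname{Var}X\le\mathbb EX\sum_J(N_0/K)^{|J|}\le2^{17}\,\mathbb EX,$$
and $X>0$ w.h.p. by Chebyshev's inequality.

Each pair in $V_{18}\times V_{19}$ is terminal of weight 1 with probability $1/K$, and these events are pairwise independent. Since $N_*^2/K\to\infty$, we have $N_0^2/K\to\infty$, so such a pair exists w.h.p.

Lemma 4 now gives an admissible graph with $\tau=p$ and $32+2(N-17)-1=2N-3$ edges. By Lemma 2, suitable biases and coupling functions assign all $p$ targets, and the network has at most $p$ patterns. $\square$

**Remark 1.** The advantage of 17 agents over 18 is very small, as $\rho>0.99999$. Part 4 of Theorem 1 should be read as an asymptotic statement, whereas part 1 is already effective for small $p$. We also impose no bound on the feedback weights, and make no claim about robustness to disturbances.

### 6.3. Design Guideline below the Threshold

Below the threshold, we use a core of two agents and search over its weights. Let $\xi^1,\dots,\xi^n$ be independent and uniform on $\mathbb T$. For an integer $a$, let $\mathcal E_a$ be the event that the numbers $\{a\xi^k\}$ satisfy (2).

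Set $R=p^{14}$. Call an integer tuple $(a_1,\dots,a_r)$ *free* if $\sum_ih_ia_i\ne0$ for every nonzero $h\in\mathbb Z^r$ with $\|h\|_\infty\le R$. The next lemma is proved in Appendix B.

**Lemma 5.** *Uniformly over free tuples of length $r\le4$,*
$$\mathbb P(\mathcal E_{a_1}\cap\dots\cap\mathcal E_{a_r})=(1+o(1))K^{-r}.$$

**Proof of the upper bound in Theorem 2.** Choose disjoint sets $V_1,\dots,V_4$ of $N_0=\lfloor N/4\rfloor\ge N/8$ agents each. Put
$$D_1=\big\lceil p^{60}\max\{1,K/N^2\}\big\rceil,\qquad D_2=\big\lceil p^{60}\max\{1,K/N\}\big\rceil.$$

Fix $r\in\{1,2\}$ and let $t=D_r/K$. For $(i,j)\in V_{2r-1}\times V_{2r}$, take $\xi^k=\delta_j^k-\delta_i^k$. Consider the tuples $(a)$ if $r=1$ and $(a,-b)$ if $r=2$, with $1\le a,b\le D_r$. Let $Y_{ij}$ count those that are free and whose events all occur.

A free tuple of length at most three has at most $B=(2R+1)^4=O(p^{56})$ extensions by one integer that are not free. Indeed, the coefficients of a relation determine the new entry. Since $B=o(D_r)$, almost all our tuples are free, and Lemma 5 gives
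$$\mu:=\mathbb EY_{ij}=(1+o(1))t^r.$$

For the second moment, fix one free tuple and examine the entries of another in order. Append an entry to the current list if the list stays free, and discard it otherwise. An appended entry has at most $D_r$ possible values and contributes a factor $1/K$ in Lemma 5. A discarded entry has at most $B$ possible values, and we ignore its event. This gives
$$\mathbb EY_{ij}^2\le(1+o(1))\,\mu\,(t+B)^r.$$

The $Y_{ij}$ are pairwise independent. Their sum $Y$ therefore satisfies
$$\frac{\operatorname{Var}Y}{(\mathbb EY)^2}\le\frac{(1+o(1))(1+B/t)^r-1}{N_0^2}.$$
This tends to zero, because $N_0^2t\ge p^{60}/64$ when $r=1$ and $N_0t\ge p^{60}/8$ when $r=2$. Thus $Y>0$ w.h.p. in both cases.

The case $r=1$ provides a terminal pair of weight at most $D_1$. The case $r=2$ provides a disjoint admissible core with $\alpha_{ij}=a$, $\alpha_{ji}=b$, and $\tau=a+b\le2D_2$. Lemmas 2 and 4 give $M\le2D_1D_2$, which implies the stated bound for large $p$.

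The last two assertions of the theorem follow from $\varepsilon\le p=o(\log K)$. $\square$

## 7. Conclusions

For uniformly random formations with prescribed distinct frequencies, the law of [1] can realize about $\log N/\log\log N$ targets exactly and without alternatives. No choice of graph, weights, biases, or monotone barrier functions does better. A double star on 17 agents, followed by a chain with feedback, attains this limit.

Two gaps remain. The threshold is located only within a factor of about $p^{16/17}$. For $N$ well below $\sqrt K$, the exponent of $M$ is undetermined. In particular, when $N\ge4$ grows polynomially in $p$, Theorem 2 places $M$ between $(p!)^{1-o(1)}$ and $(p!)^{2+o(1)}$. Approximate assignment, auxiliary agents, and frequencies chosen after the formations are known lie outside our lower bounds.

## Appendix A. Proof of the Graph Theoretical Lemma

We prove Lemma 1. Let $\alpha_{ik}$ and $\alpha'_{ik}$ be the weights of $L$ and $L'$. Call a set $U$ *closed* if no $i\in U$ and $k\notin U$ have both $\alpha_{ik}>0$ and $\alpha'_{ik}>0$. By hypothesis, only the empty set and the full set are closed.

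**Claim.** *If $T$ is nonempty and $Lu=L'1_T$, then the set $T'$ on which $u$ is maximal is contained in $T$. The same holds with $L$ and $L'$ exchanged.*

**Proof of claim.** For $i\in T'\setminus T$,
$$0\le\sum_k\alpha_{ik}(u_i-u_k)=(L'1_T)_i=-\sum_{k\in T}\alpha'_{ik}\le0.$$
Hence $\alpha_{ik}=0$ for $k\notin T'$, and $\alpha'_{ik}=0$ for $k\in T$. So $T'\setminus T$ is closed. It is not the full set, and is therefore empty. This proves the claim.

Fix a node $j$. Since the lattices agree, there is $u\in\mathbb Z^s$ with $Lu=L'1_{\{j\}}$. Subtracting a constant, assume $\min_iu_i=0$. By the claim, $j$ is the only maximizer of $u$. Let $T=\{i:u_i=0\}$, so that $j\notin T$.

Suppose that $u_j\ge2$. For $i\in T$,
$$\alpha'_{ij}=-(Lu)_i=\sum_k\alpha_{ik}u_k\ge\alpha_{ij}+\sum_{k\notin T}\alpha_{ik}=\alpha_{ij}+(L1_T)_i.\tag{A1}$$
Choose $u'\in\mathbb Z^s$ with $L'u'=L1_T$, and let $T'$ be its set of maximizers. The claim gives $T'\subseteq T$. For $i\in T'$, integrality gives
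$$(L1_T)_i=(L'u')_i\ge\sum_{k\notin T'}\alpha'_{ik}=\alpha'_{ij}+\sum_{k\notin T'\cup\{j\}}\alpha'_{ik}.\tag{A2}$$
Together, (A1) and (A2) force $\alpha_{ij}=0$ and $\alpha'_{ik}=0$ for all $i\in T'$ and $k\notin T'\cup\{j\}$. Thus $T'$ is closed. It is nonempty and omits $j$, which is a contradiction.

Therefore $u_j=1$, so $u=1_{\{j\}}$, and the $j$th columns of $L$ and $L'$ agree. Since $j$ was arbitrary, $L=L'$. $\square$

## Appendix B. Proof of Lemma 5

The Erdős–Turán–Koksma inequality [12, Theorem 1.21] has the following consequence. If the Fourier coefficients of a probability measure on $\mathbb T^r$ vanish for $0<\|h\|_\infty\le R$, then the measure of every box differs from its volume by $O_r(1/R)$. For a free tuple, this applies to the law of $(a_1\xi^k,\dots,a_r\xi^k)$.

Divide $[0,1)$ into $p^3$ equal intervals. Each resulting cell of $[0,1)^r$ has volume $p^{-3r}\ge p^{-12}$, so its probability is $1+O(p^{-2})$ times its volume. The $n$ samples are independent. Hence, for the array $(\{a_i\xi^k\})_{i,k}$, every union of cells of $[0,1)^{rn}$ has probability $1+O(1/p)$ times its volume.

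Up to a null set, our event says that the array lies in the product of $r$ simplices $\{z\ge0:\sum_kz_k<1\}$. The cells inside this product cover its dilation by $1-n/p^3$. The cells meeting it lie in its dilation by $1+n/p^3$. These dilations have volumes
$$K^{-r}(1\pm n/p^3)^{rn}=(1+O(1/p))K^{-r},$$
which proves the lemma. $\square$

## References

1. Lee, J.G.; Mostajeran, C.; Van Goffrier, G. Node-wise monotone barrier coupling law for formation control. *Entropy* **2024**, *26*, 134; arXiv:2202.02759.
2. Mostajeran, C.; Lee, J.G.; Van Goffrier, G.; Sepulchre, R. Target formation on the circle by monotone system design. arXiv:2103.13913, 2021.
3. Nishikawa, T.; Lai, Y.-C.; Hoppensteadt, F.C. Capacity of oscillatory associative-memory networks with error-free retrieval. *Phys. Rev. Lett.* **2004**, *92*, 108101.
4. Ogranovich, A.; Guo, T.; Venkatakrishnan, A.R.; Shapiro, M.; Bullo, F.; Pasqualetti, F. Oscillator-based associative memory with exponential capacity: Theory, algorithms, and hardware implementation. arXiv:2604.01469, 2026.
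5. Guo, T.; Pasqualetti, F. Programmable sequential memory in coupled oscillator networks. arXiv:2607.18439, 2026.
6. Manjunath, M. The Laplacian lattice of a graph under a simplicial distance function. arXiv:1111.7246, 2011.
7. Farrell, M.; Levine, L. CoEulerian graphs. *Proc. Amer. Math. Soc.* **2016**, *144*, 2847–2860.
8. Barvinok, A. Asymptotic estimates for the number of contingency tables, integer flows, and volumes of transportation polytopes. *Int. Math. Res. Not.* **2009**, 348–385.
9. Bobkov, S.G.; Chistyakov, G.P. On concentration functions of random variables. *J. Theoret. Probab.* **2015**, *28*, 976–988.
10. Erdős, P.; Rényi, A. On the evolution of random graphs. *Publ. Math. Inst. Hungar. Acad. Sci.* **1960**, *5*, 17–61.
11. Bhattacharya, R.N.; Ranga Rao, R. *Normal Approximation and Asymptotic Expansions*; Wiley: New York, 1976.
12. Drmota, M.; Tichy, R.F. *Sequences, Discrepancies and Applications*; Lecture Notes in Mathematics 1651; Springer: Berlin, 1997.
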